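\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\allowdisplaybreaks

\begin{document}

\title{Near-Optimal Communication in Regularized Federated Learning from Step Sizes Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized federated learning trains one model on each local machine and penalizes the distance of these models from their average. Loopless Local Gradient Descent solves this problem without storing auxiliary vectors, but it needs many communications. The known optimal methods store control variates, anchor points or momentum. Liu and Zhou proposed varying step sizes as a substitute for such vectors. We show that for least squares losses this idea reaches the optimal complexity up to logarithmic factors, provided that the server also has a step size. An explicit nonnegative schedule nearly matches the lower bounds for communication and for local computation at the same time, and our bound on its number of rounds does not involve the smoothness constant. In the standard range of step sizes, we prove that a polylogarithmic number of rounds is impossible without the server step size. For general strongly convex losses in this range, we determine how the number of rounds depends on the accuracy, the smoothness constant and the Lipschitz constant of the Hessians. The lower bounds hold for all adaptive and random choices of steps.
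\end{abstract}

\section{Introduction}

Federated learning (FL) trains models on data that stay on many local machines~\cite{mcmahan}. These machines are often small devices with slow connections, so both communication and local memory are scarce. When their data are heterogeneous, it is natural to give each machine its own model. Hanzely and Richt\'arik~\cite{hr} do this through the regularized problem
\begin{equation}\label{RFL}
\min_{x_1,\dots,x_n\in\R^d}\Big\{F(x):=\frac1n\sum_{i=1}^n f_i(x_i)+\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2\Big\},
\end{equation}
where $f_i$ is the loss of machine $i$ and $\bar x$ is the average of the models. We take each $f_i$ to be $L$-smooth and $\mu$-strongly convex, with $\mu\le\lambda\le L$. Local computation is most valuable when $L$ is much larger than $\lambda$.

The basic method for~\eqref{RFL} is Loopless Local Gradient Descent (L2GD)~\cite{hr}. A coin decides at each iteration whether the machines take a gradient step on their own losses or move their models towards $\bar x$. A machine keeps nothing between iterations except its model. With a fixed step size, however, the iterates in general reach only a neighborhood of the minimizer.

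Additional memory removes this defect. The variance-reduced method L2GD+~\cite{hr} reaches relative accuracy $\eps$ in $O((\lambda/\mu)\log(1/\eps))$ rounds. Hanzely, Hanzely, Horv\'ath and Richt\'arik~\cite{hhhr}, building on~\cite{wang}, gave accelerated methods that use
\begin{equation}\label{optimal}
O\big(\sqrt{\lambda/\mu}\,\log(1/\eps)\big)\ \text{rounds}\qquad\text{and}\qquad \widetilde O\big(\sqrt{L/\mu}\big)\ \text{local gradients}.
\end{equation}
They also proved, using quadratic losses, that these orders are optimal for methods whose iterates lie in the span of the information received. All these methods keep further vectors of the size of the model on every machine.

To avoid this cost, Liu and Zhou~\cite{lz} proposed L2GDV, which is L2GD with a varying step size. They characterized the step size sequences that give convergence in mean square, and they obtained rates of order $1/k$ at best after $k$ iterations. This corresponds to about $\eps^{-2}$ rounds. Another option without auxiliary vectors is to communicate after every local step. That is the proximal gradient method. It needs $O((L/\mu)\log(1/\eps))$ rounds, and long steps lower the power of $L/\mu$ to about $0.786$~\cite{bok}. To our knowledge, every earlier bound without auxiliary vectors is polynomial in $1/\eps$ or in $L/\lambda$.

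The question raised by~\cite{lz} is therefore whether step sizes can match the communication cost of variance reduction. We answer it for L2GD equipped with a server step size, which adds no memory. Our contributions are the following.

\begin{itemize}
\item For least squares losses, we construct an explicit schedule of nonnegative step sizes that attains both bounds in~\eqref{optimal} up to logarithmic factors (Theorem~\ref{thm:ls}). Thus step sizes can replace both control variates and momentum.

\item We show that the server step size cannot be dropped. Without it, in a range of step sizes containing that of~\cite{lz}, no rule achieves a polylogarithmic number of rounds, even for least squares (Theorem~\ref{thm:server}).

\item For losses with $M$-Lipschitz Hessians and initial distance $D$, we prove that in the same range the optimal number of rounds is
\[
1+\min\Big\{\sqrt{\frac{MD}{\lambda\eps}},\ \frac1{\eps^2},\ \frac L\lambda\Big\},
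\]
up to logarithms and a power of $\lambda/\mu$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{itemize}

Several ingredients come from earlier work. Server step sizes appear in elastic averaging~\cite{easgd}, SCAFFOLD~\cite{scaffold} and pFedMe~\cite{pfedme}. Our outer iteration is the proximal scheme of~\cite{fedprox,wang,hhhr}, accelerated by Young's Chebyshev step sizes~\cite{young}. Geometric averaging of gradient iterates is known to produce ridge regularization~\cite{neu}. Short exponential sums for $1/t$~\cite{braess} and the doubling of Chebyshev polynomials in cyclic reduction~\cite{buzbee} are classical. The new step is to realize the proximal map in place, using plain gradient steps and very few moves towards the server model.

The bias of local steps with constant parameters is studied in~\cite{charles,pathak,glasgow,patel}, and its reduction by extrapolation in~\cite{mangold}. Our lower bounds allow the parameters to change at every iteration. They are similar in spirit to the order barrier for splitting methods with positive coefficients~\cite{sheng,suzuki}.

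\section{Methodology}

\subsection{Problem statement}

Throughout, $0<\mu\le\lambda\le L$ and $0<\eps<1$. We write
\[
\kappa=\lambda/\mu,\qquad \ell=\log(2\kappa/\eps).
\]
The constants $c,C$ and those hidden in $O(\cdot)$ are absolute. Let $x^*=(x_i^*)_{i=1}^n$ be the minimizer of~\eqref{RFL} and let $z^*$ be the average of its components. Define
\[
\prox_i(z)=\arg\min_{x\in\R^d}\Big\{f_i(x)+\frac\lambda2\|x-z\|^2\Big\}.
\]
The minimizer is characterized by
\begin{equation}\label{opt}
\nabla f_i(x_i^*)=\lambda(z^*-x_i^*),\qquad\text{that is,}\qquad x_i^*=\prox_i(z^*),\qquad i=1,\dots,n.
\end{equation}
All machines start at a common point $z^0$, and $x^0=(z^0,\dots,z^0)$.

\subsection{Algorithm: L2GD with a server step size}

Algorithm~\ref{algo} uses a local step size $\alpha_k$, a mixing step size $\beta_k$ and a server step size $\gamma_k$. For $\gamma_k=1$, the server model $z$ is the current average, as in L2GD. For $\gamma_k=0$, the server sends its previous model again.

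\begin{algorithm}
\caption{L2GD with a server step size}
\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $x_1=\dots=x_n=z=z^0$
\FOR{$k=1,2,\dots$}
\IF{iteration $k$ is a local step}
\STATE each machine sets $x_i\leftarrow x_i-\alpha_k\nabla f_i(x_i)$
\ELSE
\STATE the server sets $z\leftarrow z-\gamma_k(z-\bar x)$
\STATE each machine sets $x_i\leftarrow x_i-\beta_k(x_i-z)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The memory is that of L2GD. The server updates its one vector in place. A machine can apply the mixing step coordinate by coordinate as the message arrives, so it never has to store $z$.

We call an iteration of the second kind a \emph{communication step}, and an \emph{upload} if $\gamma_k\ne0$. As in~\cite{hr}, consecutive communication steps form one \emph{round}. We count every round, including those without an upload. A \emph{run} is any finite sequence of steps, however it was chosen. A \emph{schedule} is such a sequence fixed in advance. Either is called \emph{standard} if
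\[
0\le\alpha_k\le1/L\qquad\text{and}\qquad 0\le\beta_k\le1\qquad\text{for all }k,
\]
with no restriction on $\gamma_k\in\R$. The step size condition in the strongly convex analysis of~\cite{lz} gives $\alpha_k\le1/(2L)$ and $\beta_k\le1/2$ in our notation. Hence every realization of L2GDV covered there is a standard run with $\gamma_k\equiv1$.

\section{Theoretical Results}

We first treat least squares losses, with proofs in Appendix~\ref{app:ls}. We then turn to general strongly convex losses, with proofs in Appendix~\ref{app:gen}.

\subsection{Results in the least squares situation}

\begin{assumption}\label{ass:ls}
Up to an additive constant, $f_i(x)=\frac12(x-y_i)^TH_i(x-y_i)$ for each $i$, where $y_i\in\R^d$ and $\mu I\preceq H_i\preceq LI$.
\end{assumption}

This covers ridge regression. The matrices $H_i$ need not commute, and no similarity between the machines is assumed.

\begin{theorem}\label{thm:ls}
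There is an explicit schedule, depending only on $L,\mu,\lambda,\eps$, with $0<\alpha_k\le1/\lambda$, $0\le\beta_k\le1$ and $0\le\gamma_k\le4\kappa$, whose last iterate satisfies
\[
\|x-x^*\|\le\eps\|x^0-x^*\|
\]
for all $n$, all $d$ and all losses satisfying Assumption~\ref{ass:ls}. It uses
\[
O\big(\sqrt{\lambda/\mu}\;\ell^3\big)\ \text{rounds}\qquad\text{and}\qquad O\big(\sqrt{L/\mu}\;\ell^2\big)\ \text{local steps}.
\]
Only $O(\sqrt{\lambda/\mu}\,\log(2/\eps))$ of the rounds contain an upload.
\end{theorem}

For large $\lambda/\mu$, the lower bounds in~\cite[Section~3]{hhhr} are $\Omega(\sqrt{\lambda/\mu}\log(1/\eps))$ rounds and $\Omega(\sqrt{L/\mu}\log(1/\eps))$ local gradients. They hold for span methods with unlimited memory. So for least squares, auxiliary vectors can save only logarithmic factors in either cost. Notice that $L$ does not appear in our bound on the rounds, even inside a logarithm.

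The next theorem shows why Algorithm~\ref{algo} has a server step size.

\begin{theorem}\label{thm:server}
There is a constant $c>0$ with the following property. Let $n$ be even, $d=4$, and let $R$ be an integer with $1\le R\le cL/\lambda$. There are losses satisfying Assumption~\ref{ass:ls}, with $x^*\neq0$, such that every standard run from $z^0=0$ with $\gamma_k\equiv1$ and at most $R$ rounds ends at a point with
\[
\|x-x^*\|\ge cR^{-10}\|x^0-x^*\|.
\]
\end{theorem}

The losses are fixed before the run. The theorem therefore covers random orders, any number of local steps, and step sizes chosen with full knowledge of the losses. In particular, L2GDV needs $\Omega(\min\{\eps^{-1/10},L/\lambda\})$ rounds however its standard steps are tuned. We have not optimized the exponent.

Theorem~\ref{thm:ls} uses local steps longer than $1/L$, but these are not the cause of the gap between the two theorems. Theorem~\ref{thm:upper} with $M=0$ gives $O(\kappa\ell^4)$ rounds with $\alpha_k\equiv1/L$ and $\gamma_k\in\{0,1\}$. The exponential saving comes from moving towards an old average instead of the current one.

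\subsection{Results in a general convex situation}

\begin{assumption}\label{ass:gen}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and its Hessian is $M$-Lipschitz in the operator norm. Moreover, $\|z^0-x_i^*\|\le D$ for each $i$. Here $D>0$ and $0\le M\le\infty$, and $M=\infty$ means that no Hessian is required.
\end{assumption}

\begin{theorem}\label{thm:upper}
There is a standard schedule, depending only on $L,\mu,\lambda,MD,\eps$, with $\alpha_k\equiv1/L$ and $\gamma_k\in\{0,1\}$, whose last iterate satisfies $\|x-x^*\|\le\eps D\sqrt n$ under Assumption~\ref{ass:gen}. Its number of rounds is
\[
O\Big(\min\Big\{\kappa\Big(1+\sqrt{\frac{MD}{\mu\eps}}\Big)\ell^4,\ \ \frac{\kappa^2}{\eps^2}\,\ell,\ \ \frac L\mu\,\ell\Big\}\Big).
\]
\end{theorem}

The first bound is the new one. It makes the squared error decay like $R^{-4}$, up to logarithms, in the number $R$ of rounds, uniformly in $L$. The second bound is a deterministic counterpart of the rate of L2GDV, and the third is that of the proximal gradient method. The following lower bound shows that these three regimes are the only ones.

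\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $n$ be even, $d=3$, and let $R$ be an integer with $1\le R\le cL/\lambda$. For all $M$ and $D$ there are losses satisfying Assumption~\ref{ass:gen} with $z^0=0$ such that every standard run with at most $R$ rounds ends at a point with
\[
\|x-x^*\|\ge cD\sqrt n\,\min\Big\{\frac{MD}{\lambda R^2},\ \frac1{\sqrt R}\Big\}.
\]
\end{theorem}

Let $R^*$ be the least $R\ge1$ for which some rule producing standard runs guarantees $\|x-x^*\|\le\eps D\sqrt n$ within $R$ rounds, for all $n$, $d$ and losses satisfying Assumption~\ref{ass:gen}. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{equation}\label{minimax}
c\,\mathcal R\le R^*\le C\kappa^2\ell^4\,\mathcal R,\qquad
\mathcal R=1+\min\Big\{\sqrt{\frac{MD}{\lambda\eps}},\ \frac1{\eps^2},\ \frac L\lambda\Big\}.
\end{equation}
If only smoothness and strong convexity are assumed, then $M=\infty$. In that case no standard rule improves on the order $1/R$ for the squared error until $R$ is of order $L/\lambda$.

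\section{Conclusion}

We have studied how far varying step sizes can replace variance reduction in regularized federated learning. For least squares they replace it, and momentum as well, at a logarithmic cost. In the standard range this requires a step size on the server. For other losses, the cost is governed by the variation of the Hessians and is given by~\eqref{minimax}.

The results have some limits. Theorems~\ref{thm:server} and~\ref{thm:lower} do not cover long or negative local steps, or mixing steps outside $[0,1]$. The two sides of~\eqref{minimax} do not match in $\kappa$. Our analysis assumes exact gradients and exact arithmetic, and we report no experiments. In finite precision, the long steps of Theorem~\ref{thm:ls} would have to be ordered with care.

\appendix

\section{Proof of Results in the Least Squares Situation}
\label{app:ls}

We begin with the idea. Consider a quadratic loss with Hessian $H$, where $\mu I\preceq H\preceq LI$, and minimizer $y$. Its proximal point $x^\circ$ at $z$ solves $H(x^\circ-y)=\lambda(z-x^\circ)$. Hence
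\begin{equation}\label{quadprox}
x^\circ=y+r(H)(z-y),\qquad r(t):=\frac\lambda{\lambda+t},
\end{equation}
and
\begin{equation}\label{zy}
\|z-y\|=\|(I+\lambda H^{-1})(z-x^\circ)\|\le2\kappa\|z-x^\circ\|.
\end{equation}
A local step multiplies $x-y$ by $I-\alpha H$. A communication step with $\gamma=0$ mixes $x-y$ with the fixed vector $z-y$. So a machine can form a convex combination of polynomials in $H$, provided that each polynomial divides the next, and it pays one round for each term. We approximate $r$ by such a combination with few terms.

\subsection{Realizing the proximal map in place}

Call polynomials $p_0,\dots,p_N$ a \emph{chain} if $p_0=1$ and each quotient $p_{j+1}/p_j$ is a product, possibly empty, of factors $1-\alpha t$ with $\alpha>0$. Let $w_0,\dots,w_N\ge0$ have sum one, with $w_N>0$. The associated \emph{block} consists of the following steps, performed for $j=N-1,N-2,\dots,0$:
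\begin{enumerate}
\item one local step of size $\alpha$ for each factor $1-\alpha t$ of $p_{j+1}/p_j$;
\item a communication step with $\gamma=0$ and $\beta=\beta_{(j)}:=w_j/(w_j+\dots+w_N)$, which is omitted if $w_j=0$.
\end{enumerate}

\begin{lemma}\label{lem:block}
We have $\prod_{j<N}(1-\beta_{(j)})=w_N$. For a quadratic loss with Hessian $H$ and minimizer $y$, the block maps $x$ to
\[
y+w_Np_N(H)(x-y)+\sum_{j<N}w_jp_j(H)(z-y).
\]
\end{lemma}

\begin{proof}
Put $S_j=w_j+\dots+w_N$. Then $1-\beta_{(j)}=S_{j+1}/S_j$, so $\prod_{i<j}(1-\beta_{(i)})=S_j$. Communication step $j$ multiplies the current difference from $y$ by $1-\beta_{(j)}$ and adds $\beta_{(j)}(z-y)$. The later steps multiply the added vector by $S_jp_j(H)$, and $\beta_{(j)}S_j=w_j$. The initial difference is multiplied by $S_Np_N(H)$.
\end{proof}

\begin{lemma}\label{lem:chain}
For every integer $m\ge1$ there are a chain and weights as above such that $N\le m^2$, $\deg p_N\le\pi(m+1)\sqrt{2L/\lambda}$, all step sizes $\alpha$ are at most $1/\lambda$, and $q=\sum_jw_jp_j$ satisfies
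\[
|q(t)-r(t)|\le2^{1-m}\qquad\text{for }0\le t\le L.
\]
\end{lemma}

\begin{proof}
Let $J\ge1$ be the least integer such that
\[
\Lambda:=\frac{\lambda}{\sin^2\theta_0}\ge L+\lambda,\qquad\text{where }\theta_0=\frac{\pi}{2^{J+1}}.
\]
Minimality and $\sin\theta\le\theta$ give $2^J\le\pi\sqrt{2L/\lambda}$. Since $\sin\theta/\theta$ decreases on $(0,\pi/4]$, we also have
\begin{equation}\label{scale}
2\le4^J\lambda/\Lambda\le\pi^2/4.
\end{equation}
Define polynomials in $t$ by
\[
C_0=1-\frac{t+\lambda}\Lambda,\qquad C_{j+1}=(2C_j-1)^2,\qquad E_j=\prod_{i<j}C_i,
\]
with $E_0=1$. Then $\deg C_j=2^j$. If $t+\lambda=\Lambda\sin^2\theta$, then $C_j=\cos^2(2^j\theta)$. In particular $C_j$ and $E_j$ take values in $[0,1]$ on $[0,L]$.

We first locate the zeros. The zero of $C_0$ corresponds to $\theta=\pi/2$. For $j\ge1$, the polynomial $C_j$ has double zeros corresponding to $\theta=(2i-1)\pi/2^{j+1}$ for $1\le i\le2^{j-1}$, and these exhaust its degree. For $j<J$, all these angles lie in $[2\theta_0,\pi/2]$. Every zero is therefore real and satisfies
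\[
t\ge\Lambda\sin^2(2\theta_0)-\lambda=\lambda(4\cos^2\theta_0-1)\ge\lambda.
\]
So $C_j(0)>0$, and $C_j/C_j(0)$ is a product of factors $1-\alpha t$ with $0<\alpha\le1/\lambda$.

The recursion gives $1-C_{j+1}=4C_j(1-C_j)$. By induction,
\begin{equation}\label{double}
1-C_j=\frac{t+\lambda}\Lambda\,4^jE_j.
\end{equation}
With~\eqref{scale}, this shows that $E_J\le1/2$ on $[0,L]$. It also yields
\[
E_j^m-E_{j+1}^m=E_j^m(1-C_j)\sum_{l=0}^{m-1}C_j^l=\frac{t+\lambda}\Lambda\,4^j\sum_{l=0}^{m-1}E_j^{m+1}C_j^l.
\]
Summing over $j<J$, we obtain the identity on which the schedule is based:
\begin{equation}\label{identity}
r(t)\,(1-E_J^m)=\frac\lambda\Lambda\sum_{j=0}^{J-1}\sum_{l=0}^{m-1}4^jV_{j,l},\qquad V_{j,l}:=E_j^{m+1}C_j^l.
\end{equation}
In lexicographic order, each of these polynomials divides the next, because
\[
V_{j,l+1}=V_{j,l}\,C_j,\qquad V_{j+1,0}=V_{j,m-1}\,C_j^2.
\]
They all divide $E_J^{m+1}$, whose degree is less than $(m+1)2^J$.

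Let $U$ be the part of the right-hand side of~\eqref{identity} with $j\ge J-m$. It has at most $m^2$ terms. On $[0,L]$, the omitted terms are nonnegative, and by~\eqref{scale} their sum is at most $(\pi^2/12)\,m4^{-m}\le2^{-m}$. Also $0\le rE_J^m\le2^{-m}$. Hence
\[
0\le r-U\le2^{1-m}\qquad\text{on }[0,L].
\]
Set $q=U+1-U(0)$. Since $r(0)=1$, we have $0\le1-U(0)\le2^{1-m}$, and so $|q-r|\le2^{1-m}$. The chain consists of $p_0=1$, with weight $1-U(0)$, followed by the retained polynomials $V_{j,l}/V_{j,l}(0)$, with weights $\lambda4^jV_{j,l}(0)/\Lambda>0$.
\end{proof}

\subsection{Deriving the communication bound}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Take
\[
m=\lceil\log_2(40\kappa^2/\eps)\rceil,\qquad\delta=2^{1-m}\le\frac\eps{20\kappa^2},\qquad T=\Big\lceil\tfrac12\sqrt{5\kappa}\,\log(8/\eps)\Big\rceil.
\]
Let $\gamma_{(1)},\dots,\gamma_{(T)}$ be the reciprocals of the zeros of the Chebyshev polynomial of degree $T$ for the interval $\mathcal I=[1/(4\kappa),5/4]$. The classical Chebyshev estimate~\cite{young} is
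\begin{equation}\label{cheb}
\max_{s\in\mathcal I}\Big|\prod_{j=1}^T(1-\gamma_{(j)}s)\Big|\le2\Big(\frac{\sqrt{5\kappa}-1}{\sqrt{5\kappa}+1}\Big)^T\le2e^{-2T/\sqrt{5\kappa}}\le\frac\eps4.
\end{equation}
For $j=1,\dots,T$, the schedule performs the block of Lemma~\ref{lem:chain} and then a communication step with $\gamma=\gamma_{(j)}$ and $\beta=1$. It ends with one more block. There are $T$ uploads, at most $(T+1)(m^2+1)$ rounds, and at most $\pi(T+1)(m+1)\sqrt{2L/\lambda}$ local steps, as claimed.

Every block starts with $x_i=z$ for all $i$. By Lemma~\ref{lem:block}, it ends at
\[
X_i(z)=y_i+q(H_i)(z-y_i).
\]
On $[\mu,L]$ we have $0\le r\le1-1/(2\kappa)$. Therefore $\|q(H_i)\|\le1$, and the symmetric matrix $A=I-\frac1n\sum_iq(H_i)$ has its spectrum in $\mathcal I$. So there is a vector $\hat z$ such that the average $\bar X(z)$ satisfies $z-\bar X(z)=A(z-\hat z)$ for all $z$. Upload $j$ multiplies $z-\hat z$ by $I-\gamma_{(j)}A$. By~\eqref{cheb}, the final server model $z'$ satisfies
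\begin{equation}\label{outer}
\|z'-\hat z\|\le\frac\eps4\|z^0-\hat z\|.
\end{equation}

It remains to compare $\hat z$ with $z^*$. Put $D_0=\|x^0-x^*\|/\sqrt n$, so that
\[
D_0^2=\|z^0-z^*\|^2+\frac1n\sum_i\|x_i^*-z^*\|^2.
\]
By~\eqref{opt} and~\eqref{quadprox}, $X_i(z^*)-x_i^*=(q-r)(H_i)(z^*-y_i)$. Hence~\eqref{zy} gives
\[
\|X(z^*)-x^*\|\le2\kappa\delta D_0\sqrt n.
\]
Since $A(\hat z-z^*)=\bar X(z^*)-z^*$, it follows that $\|\hat z-z^*\|\le8\kappa^2\delta D_0$. In particular $\|z^0-\hat z\|\le2D_0$. Using~\eqref{outer} and $\|q(H_i)\|\le1$, we conclude that
\[
\frac{\|X(z')-x^*\|}{\sqrt n}\le\|z'-z^*\|+2\kappa\delta D_0\le\frac\eps2D_0+10\kappa^2\delta D_0\le\eps D_0.\qedhere
\]
\end{proof}

\subsection{Necessity of the server step size}

We build an instance with two coordinates $u$ and $v$ that satisfy $2v\approx u^2$ at the minimizer. A run with $R$ rounds accumulates $u$ in $R$ jumps. The Cauchy--Schwarz inequality then forces a deficit of order $1/R$ in $v$.

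\begin{proof}[Proof of Theorem~\ref{thm:server}]
After dividing the losses by $\lambda$, we may assume that $\lambda=1$ and $L\ge R/c\ge2$. Consecutive communication steps with $\gamma=1$ combine into one step with $\beta\in[0,1]$. So we may assume that there are at most $R$ communication steps.

\emph{The instance.} Let $\eta=c_1R^{-3}$, where $c_1$ is a small constant. Let $P$ be the orthogonal projection onto the span of the orthogonal vectors $(1,-\eta,\eta^2,0)$ and $(0,\eta,1,-\eta)$. Put
\[
S=I-2P,\qquad H=\operatorname{diag}(L,1,L,2),\qquad f(X)=\tfrac12(X-e_1)^TH(X-e_1).
\]
Half of the machines have the loss $f$ and the others have $f\circ S$. Since $S$ is an orthogonal reflection, Assumption~\ref{ass:ls} holds.

By induction, the two halves always hold $X$ and $SX$ for some $X$. Their average is $(I-P)X$. A local step subtracts $\alpha H(X-e_1)$ from $X$, and a communication step subtracts $\beta PX$. By~\eqref{opt}, the minimizer has the same form, with $(H+P)X^*=He_1$.

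Write $X=\Sigma\xi$ with $\Sigma=\operatorname{diag}(1,\eta,\eta^2,\eta^3)$. In the variable $\xi$, local steps are unchanged and $P$ becomes
\[
P_\eta=\Sigma^{-1}P\Sigma=\frac{(1,-1,1,0)^T(1,-\eta^2,\eta^4,0)}{1+\eta^2+\eta^4}+\frac{(0,\eta^2,1,-1)^T(0,1,1,-\eta^2)}{1+2\eta^2}.
\]
The last expression also defines $P_0$, and $P_\eta=P_0+O(\eta^2)$. For $\xi=(a,u,b,v)$ we have
\[
P_0\xi=(a,\ -a,\ a+u+b,\ -u-b).
\]

\emph{The minimizer.} We have $\xi^*=e_1-(H+P_\eta)^{-1}P_\eta e_1$. The matrix $H+P_0$ is triangular, with diagonal entries at least one and other entries of size at most one. So its inverse is bounded by an absolute constant. With $P_0$ in place of $P_\eta$, the solution is $a=u=L/(L+1)$, $b=-2a/(L+1)$ and $2v=u+b$. Thus
\begin{equation}\label{xistar}
\xi^*=(1,1,0,\tfrac12)+O(1/L+\eta^2).
\end{equation}

\emph{The limiting system.} Apply the steps of the given run to $\xi=0$, using $P_0$ in place of $P_\eta$. A local step multiplies $1-a$, $u$, $b$, $v$ by $1-\alpha L$, $1-\alpha$, $1-\alpha L$, $1-2\alpha$ respectively. A communication step gives
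\[
a^+=(1-\beta)a,\quad u^+=u+\beta a,\quad b^+=(1-\beta)b-\beta(a+u),\quad v^+=v+\beta(u+b).
\]
Hence $0\le a\le1$ and $u\ge0$ throughout. The quantity $\mathcal E=au-(u+b)$ starts at zero. After a local step it equals $(1-\alpha L)(\mathcal E+\alpha(1-a)u)$, and after a communication step it equals $(1-\beta)(\mathcal E+\beta a^2)$. Therefore $u+b\le au$ at all times.

We claim that after $j\ge1$ communication steps,
\begin{equation}\label{deficit}
2v\le(1-1/j)\,u^2.
\end{equation}
Just after the first one, $v=0$. Local steps preserve~\eqref{deficit} because $0\le1-2\alpha\le(1-\alpha)^2$. At communication step $j+1$, put $h=\beta a$. Then
\[
2v^+\le(1-1/j)u^2+2hu=(u+h)^2-\Big(\frac{u^2}j+h^2\Big)\le\Big(1-\frac1{j+1}\Big)(u+h)^2
\]
by the Cauchy--Schwarz inequality. This proves the claim.

The final state thus satisfies $2v\le(1-1/R)u^2$. This also holds if there is no communication, since then $u=v=0$. If both $|u-1|$ and $|v-\frac12|$ were less than $1/(10R)$, the left side would exceed $1-0.2/R$ and the right side would be at most $1-0.79/R$. Hence
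\begin{equation}\label{gap}
\max\{|u-1|,\ |v-\tfrac12|\}\ge\frac1{10R}.
\end{equation}

\emph{Comparison with the actual run.} Apply the linear parts of any consecutive steps of the limiting system to a vector of sup norm at most one. The update formulas give, in turn,
\[
|a|\le1,\qquad|u|\le R+1,\qquad|b|\le R+2,\qquad|v|\le1+R(2R+3)\le6R^2.
\]
The same bounds hold along the limiting trajectory itself. Let $\Delta$ be the largest sup-norm distance between the actual and limiting trajectories in the variable $\xi$. Each communication step introduces an error of at most $C\eta^2(6R^2+\Delta)$, and later steps amplify it by at most $6R^2$. Therefore
\[
\Delta\le6CR^3\eta^2(6R^2+\Delta).
\]
For small $c_1$, this gives $\Delta\le1/(40R)$. For small $c$ and $c_1$, the error term in~\eqref{xistar} is also at most $1/(40R)$. By~\eqref{gap}, the actual run ends with $\|\xi-\xi^*\|\ge1/(20R)$. Hence
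\[
\|X-X^*\|\ge\frac{\eta^3}{20R}=\frac{c_1^3}{20}\,R^{-10}.
\]
Finally, $0<\|X^*\|\le C$ by~\eqref{xistar}, and $\|x-x^*\|/\|x^0-x^*\|=\|X-X^*\|/\|X^*\|$. Decreasing $c$ if necessary completes the proof.
\end{proof}

\section{Proof of Results in the General Convex Situation}
\label{app:gen}

For a general loss, a long block would leave the region where the loss is close to a quadratic. We therefore use a short block that is nearly exact for quadratics, and repeat it. Its error is then controlled by $M$ instead of $L$.

\subsection{A short block with few communications}

Let $b=\lambda/(L+\lambda)$ and $\nu_k=b(1-b)^k$.

\begin{lemma}\label{lem:sparse}
For all integers $K,m\ge1$ there are $w_0,\dots,w_{K-1}\ge0$, at most $m^2+1$ of them nonzero, such that $\sum_{k<K}w_k=\sum_{k<K}\nu_k$ and
\[
\Big|\sum_{k<K}(w_k-\nu_k)s^k\Big|\le2^{1-m}bK\qquad\text{for }0\le s\le1.
\]
\end{lemma}

\begin{proof}
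Move the mass of all indices $k<K2^{-m}$ to $k=0$. The mass that moves is at most $bK2^{-m}$.

Split the remaining indices into $m$ groups $\{k:a\le k<2a\}$, where $a=K2^{-j}$ and $1\le j\le m$. On each group, Carath\'eodory's theorem for cones gives nonnegative weights, at most $m$ of them nonzero, with the same moments of orders $0,\dots,m-1$ as $\nu$. For $s=e^{-u}$ with $u\ge0$, and for $k$ in the group,
\[
s^k=e^{-2ua}\sum_{l\ge0}\frac{(u(2a-k))^l}{l!}.
\]
The terms with $l<m$ form a polynomial in $k$ of degree less than $m$, so they contribute no error. The remaining terms are nonnegative, with sum at most
\[
e^{-2ua}\sum_{l\ge m}2^{-l}\frac{(2ua)^l}{l!}\le2^{-m}.
\]
The error on the group is therefore at most $2^{-m}$ times its mass. The total mass is at most $bK$. The case $s=0$ follows by continuity.
\end{proof}

Let $\mathcal B$ be the block with the chain $p_k=(1-t/L)^k$, $0\le k\le K$, the weights of Lemma~\ref{lem:sparse}, and $w_K=(1-b)^K$. It has $K$ local steps of size $1/L$ and at most $m^2+1$ communication steps.

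\begin{lemma}\label{lem:prox}
Put $\delta=2^{1-m}$ and $\tau=\lambda K/L$, and suppose that $\tau\le1$. Let $f_i$ be as in Assumption~\ref{ass:gen} with $M<\infty$. Write $x^\circ=\prox_i(z)$ and $G=\|z-x^\circ\|$. After $\lceil(2/\tau)\log(1/\delta)\rceil$ repetitions of $\mathcal B$ from $x_i=z$,
\[
\|x_i-x^\circ\|\le9\kappa\delta G+8M\tau^2G^2/\lambda.
\]
If $K=1$, the last term may be omitted.
\end{lemma}

\begin{proof}
We have $w_K=(1+\lambda/L)^{-K}\in[e^{-\tau},e^{-\tau/2}]$. A gradient step of size $1/L$ on a convex $L$-smooth function is nonexpansive. So by Lemma~\ref{lem:block}, the map $\mathcal B$ is $w_K$-Lipschitz, and its mixing step sizes have sum at most $-\log w_K\le\tau$.

Start $\mathcal B$ at $x^\circ$. Since $\|\nabla f_i(x^\circ)\|=\lambda G$, a local step increases the distance from $x^\circ$ by at most $\lambda G/L$. A communication step increases it by at most $\beta G$. So this distance never exceeds $2\tau G$.

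Let $\tilde f$ be the second-order Taylor polynomial of $f_i$ at $x^\circ$, with Hessian $H$ and minimizer $y$. Along this trajectory, $\|\nabla f_i-\nabla\tilde f\|\le2M\tau^2G^2$. Let $\tilde{\mathcal B}$ denote the block applied to $\tilde f$. Its steps are nonexpansive, so
\[
\|\mathcal B(x^\circ)-\tilde{\mathcal B}(x^\circ)\|\le\frac KL\cdot2M\tau^2G^2=2M\tau^3G^2/\lambda.
\]
If $K=1$, this difference is zero, because the only gradient is evaluated at $x^\circ$.

The proximal point of $\tilde f$ at $z$ is also $x^\circ$. Put $Y=I-H/L$. Then $r(H)=b\,(I-(1-b)Y)^{-1}$, and so
\[
r(H)=w_KY^Kr(H)+\sum_{k<K}\nu_kY^k.
\]
Together with Lemma~\ref{lem:block} and~\eqref{quadprox}, this gives
\[
\tilde{\mathcal B}(x^\circ)-x^\circ=\sum_{k<K}(w_k-\nu_k)Y^k(z-y).
\]
By Lemma~\ref{lem:sparse}, the bound $bK\le\tau$ and~\eqref{zy}, this vector has norm at most $2\kappa\delta\tau G$. Hence, for every $x$,
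\[
\|\mathcal B(x)-x^\circ\|\le e^{-\tau/2}\|x-x^\circ\|+2\tau\big(\kappa\delta G+M\tau^2G^2/\lambda\big).
\]
We iterate this inequality and use $1-e^{-\tau/2}\ge\tau/4$. The final distance is at most $\delta G+8(\kappa\delta G+M\tau^2G^2/\lambda)$.
\end{proof}

\subsection{Deriving the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We give a schedule for each of the three bounds. The theorem follows by choosing the best one.

\emph{The first bound.} Let $M<\infty$. Take the least $m$ with $\delta=2^{1-m}\le\eps/(432\kappa^2)$, and set
\[
\tau_0=\min\Big\{1,\sqrt{\frac{\mu\eps}{1152\,MD}}\Big\},\qquad K=\max\{1,\lfloor\tau_0L/\lambda\rfloor\},
\]
with $\tau_0=1$ if $M=0$. Then $\tau_0/2\le\tau\le1$, and either $K=1$ or $\tau\le\tau_0$. Repeat the following $T=\lceil2\kappa\log(2/\eps)\rceil$ times: run the procedure of Lemma~\ref{lem:prox}, then communicate with $\gamma=\beta=1$. Finish by running the procedure once more. The number of rounds is $O(\kappa\ell^4/\tau_0)$.

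Suppose that $\|z-z^*\|\le D$, which holds at the start. The map $I-\prox_i$ is nonexpansive, so
\[
G\le\|z^*-x_i^*\|+\|z-z^*\|\le3D.
\]
Lemma~\ref{lem:prox} and our choice of parameters give $\|x_i-\prox_i(z)\|\le\eps D/(8\kappa)$. The map $\prox_i$ has Lipschitz constant $\lambda/(\lambda+\mu)\le1-1/(2\kappa)$. So by~\eqref{opt}, the procedure ends with
\[
\|x_i-x_i^*\|\le\Big(1-\frac1{2\kappa}\Big)\|z-z^*\|+\frac{\eps D}{8\kappa}.
\]
By averaging, the same bound holds for the distance of the next server model from $z^*$. Hence $\|z-z^*\|\le D$ persists. After $T$ uploads we have $\|z-z^*\|\le\eps D/2+\eps D/4$, and the last procedure gives $\|x_i-x_i^*\|\le\eps D$ for every $i$.

\emph{The other two bounds.} Alternate $K$ local steps of size $1/L$ with one communication step that has $\gamma=1$ and $\beta=\lambda h/(1+\lambda h)$, where $h=K/L$.

Let $\Pi x=(x_i-\bar x)_{i=1}^n$ and $\mathbf f(x)=\sum_if_i(x_i)$. Put $g=\nabla\mathbf f(x^*)=-\lambda\Pi x^*$. Since $\Pi x^0=0$, we have $\|g\|\le\lambda D\sqrt n$. Let $e_0$, $e_K$ and $e^+$ be the values of $x-x^*$ before the local steps, after them, and after the communication. Then
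\begin{equation}\label{mix}
e^+=(I-\Pi)e_K+\frac{\Pi e_K+hg}{1+\lambda h}.
\end{equation}
For $K=1$, this gives $\|e^+\|\le\|e_1+g/L\|\le(1-\mu/L)\|e_0\|$, because a gradient step is a contraction with that factor. The third bound follows.

For general $K$, each gradient step from $x$ to $x'$ decreases $\mathbf f$ and satisfies
\[
\mathbf f(x')-\mathbf f(x^*)\le\tfrac L2\big(\|x-x^*\|^2-\|x'-x^*\|^2\big).
\]
Summing over the $K$ steps and using strong convexity at $x^*$, we find
\[
(1+\mu h)\|e_K\|^2+2h\langle g,e_K\rangle\le\|e_0\|^2.
\]
Since $\mu\le\lambda$ and $\Pi g=g$, equation~\eqref{mix} now gives $(1+\mu h)\|e^+\|^2\le\|e_0\|^2+h^2\|g\|^2$. After $R$ rounds,
\[
\|x-x^*\|^2\le\big((1+\mu h)^{-R}+h\lambda^2/\mu\big)nD^2.
\]
Let $h_0=\mu\eps^2/(2\lambda^2)$. If $h_0L\ge1$, the choice $K=\lfloor h_0L\rfloor$ gives the second bound. Otherwise $L/\mu<2\kappa^2/\eps^2$, and the second bound follows from the third.
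\end{proof}

\subsection{Deriving the lower bound}

Our instance has three coordinates. Local steps carry the first one through a narrow window around its optimal value. Whenever it is outside this window, the second coordinate is pushed away from its optimal value, always in the same direction. The third coordinate ensures that this push cannot be erased at the end.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By rescaling the losses and the variables, we may assume that $\lambda=1$ and $D=\sqrt2$. The rescaling preserves $L/\lambda$, $MD/\lambda$ and relative errors.

\emph{The instance.} Fix a smooth, convex, nondecreasing function $\varphi$ on $[0,\infty)$ that is constant near $0$ and satisfies $\varphi(t)=t$ for $t\ge3/4$. A symmetric mollification of $\max\{t,1/2\}$ has these properties. The function
\[
\Psi(a,b)=\varphi\big(\sqrt{a^2+(1-b)^2}\big)+b-1
\]
is smooth and convex on $\R^2$, and $\nabla\Psi(0,0)=0$. Its second and third derivatives are bounded in operator norm by a constant $C_\Psi\ge1$. Put
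\[
\rho=\frac1{200R},\qquad s=\sqrt\rho,\qquad\sigma=\frac1{4C_\Psi}\min\{Ms,\ 1/\rho\},
\]
and
\[
f(u,v,w)=\tfrac12(u^2+v^2)+w^2-2u-3w+\sigma s^2\,\Psi\Big(\frac{u-1}s,\frac vs\Big).
\]
If $c\le1/200$, then $L\ge1/\rho$. So $I\preceq\nabla^2f\preceq(2+\sigma C_\Psi)I\preceq LI$, and $\nabla^2f$ has Lipschitz constant at most $\sigma C_\Psi/s\le M$.

Give half of the machines the loss $f(x)$ and the other half $f(-x)$. Since $\nabla f(1,0,1)=-(1,0,1)$, condition~\eqref{opt} shows that the optimal models are $\pm(1,0,1)$. Thus Assumption~\ref{ass:gen} holds. By symmetry, $\bar x=z=0$ throughout any run, whatever the server step sizes. It suffices to follow one machine with loss $f$. A communication step multiplies its model by $1-\beta$.

\emph{One local step.} Suppose that $v\le0$, and put
\[
\omega=\sqrt{(u-1)^2+(s+|v|)^2},\qquad\theta=1+\frac{\sigma s}\omega,\qquad\phi=|v|+\sigma s\Big(1-\frac{s+|v|}\omega\Big)\ge0.
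\]
Direct differentiation shows that a local step gives $v^+\le0$ and
\begin{align}
u^+-1&=(1-\alpha\theta)(u-1)+\alpha,\label{ustep}\\
|v^+|&=(1-2\alpha)|v|+\alpha\phi,\qquad w^+=(1-2\alpha)w+3\alpha.\label{vstep}
\end{align}
Hence $v\le0$ throughout the run.

Let $\phi_0=\sigma\rho^2/(16s)$, so that $\phi_0\le s$. We claim that
\begin{equation}\label{push}
\phi\ge\phi_0\qquad\text{whenever }|u-1|>\rho.
\end{equation}
This is clear if $|v|\ge s$. Otherwise
\[
1-\frac{s+|v|}\omega\ge1-\Big(1+\frac{\rho^2}{4s^2}\Big)^{-1/2}\ge\frac{\rho^2}{16s^2},
\]
because $1-(1+t)^{-1/2}\ge t/4$ on $[0,1]$.

\emph{Time spent in the window.} We have $\theta\le1+\sigma$, so $\theta\rho\le1/2$ and $\alpha\theta\le1$. By~\eqref{ustep}, a local step from the window $|u-1|\le\rho$ increases $u$ by at least $\alpha/2$. A local step from a point with $u>1+\rho$ keeps $u>1+\rho$.

So within one stretch of consecutive local steps, the steps taken from the window are themselves consecutive. All but the last of them increase $u$ by at most $2\rho$ in total. The sum of their sizes is therefore at most $4\rho+1/L\le5\rho$. There are at most $R+1\le2R$ such stretches. Writing $u_k$ for the value of $u$ before local step $k$, we obtain
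\begin{equation}\label{window}
\sum_{k:\,|u_k-1|\le\rho}\alpha_k\le10R\rho=\frac1{20}.
\end{equation}

\emph{The final error.} For each local step $k$, let $W_k\in[0,1]$ be the product of the factors $1-2\alpha$ and $1-\beta$ of all later steps. Let $\phi^{(k)}$ be the value of $\phi$ at that step. By~\eqref{vstep}, the final model satisfies
\[
w=3\sum_k\alpha_kW_k,\qquad|v|=\sum_k\alpha_kW_k\phi^{(k)}.
\]
If $w<1/2$, its distance from $(1,0,1)$ is at least $1/2$. Otherwise $\sum_k\alpha_kW_k\ge1/6$, and~\eqref{push} and~\eqref{window} give
\[
|v|\ge\phi_0\Big(\frac16-\frac1{20}\Big)\ge\frac1{640\,C_\Psi}\min\{M\rho^2,\sqrt\rho\}.
\]
Every machine has the same error, and $\rho=1/(200R)$. This proves the theorem.
\end{proof}

\end{document}
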